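# The worst-case sample complexity of quantum resource testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many copies of a state are needed to distinguish it from all free states, with type I error $\varepsilon$ and type II error $\delta$? Let $R>0$ be its regularised relative entropy of resource. Grinko and Lami showed that $O(\ln(1/\delta)/R)$ copies suffice as $\delta\to0$, but at fixed errors their guarantee grows at least like $R^{-2}$. We determine how far it can be improved. In every finite-dimensional theory that obeys the Brandão–Plenio axioms, with $R\le L$ for all states and $L\ge\ln 2$, a universal multiple of
$$\frac1R\left(\ln\frac1\delta+L\ln\frac1\varepsilon+\ln\Big(1+\frac1R\Big)\ln\frac1{\max\{\varepsilon,\delta\}}\right)$$
copies suffices for all $\varepsilon,\delta\le1/2$. Entanglement testing requires this many copies in the worst case, up to a universal constant, in every local dimension $e^L$, for all $R\le L/2$ and $\varepsilon,\delta\le1/16$. Each of the three terms has leading constant one in a limit in which it dominates. The third term is a quantum effect: it occurs for two-qubit entanglement and one-qubit magic, and disappears for commuting hypotheses. Finally, for two qubits and $\delta\le\varepsilon\le1/16$, measuring one copy at a time has worst-case cost $\Theta(\ln(1+1/R)\ln(1/\delta)/R)$.

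## I. Introduction

Any certificate of entanglement or magic rests on finitely many copies of a state. Quantum resource testing formalises the task: a measurement must accept $\rho^{\otimes n}$ and reject every free state on $n$ copies, however correlated. The generalised quantum Stein's lemma (GQSL) [2–4] identifies the optimal type II error exponent with the regularised relative entropy of resource $R$. It does not say how large $n$ must be.

Grinko and Lami [1] gave the first answer, through a one-shot version of quantum blurring. The number of copies used in the proof of their Theorem S3 is of order at least
$$\frac{\ln(1/\delta)}{R}+\frac{K^2\big(d^4+\ln(1/\varepsilon)\big)}{R^2}.\tag{1}$$
Here $d$ is the dimension of one copy, and $K$ is logarithmic in the inverse of the least eigenvalue of a full-rank free state. The first term is optimal as $\delta\to0$. For a weakly resourceful state, however, it takes over only when $\delta$ is exponentially small in $1/R$. This raises three questions.

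(a) What is the largest possible sample complexity at given $R$, $\varepsilon$ and $\delta$? In particular, is the factor $R^{-2}$ necessary?

(b) Does the worst case occur in a physical theory, or only for artificial sets of free states?

(c) How much is lost by measuring the copies one at a time?

We answer (a) up to universal constants. The quadratic term is unnecessary, but the scaling $1/R$ is also unattainable: at fixed small errors and fixed dimension, the worst case is $\ln(1/R)/R$. The answer to (b) is that bipartite entanglement is already as hard as any theory. For (c), we give a general upper bound and match it for two qubits.

To our knowledge, (1) is the best previous guarantee in terms of $R$ under the Brandão–Plenio axioms. Robust versions of the GQSL [5, 6] concern asymptotic rates. The error exponent formulas of [7, 8] involve regularised Rényi divergences, and so do not give a number of copies in terms of $R$. The sample complexity bounds of [9] concern a single alternative state.

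## II. Quantum resource theories

### A. General formalism

Logarithms are natural. One copy is described by a Hilbert space $\mathcal H$ of dimension $d<\infty$, and $\mathcal F_n$ denotes the free states on $n$ copies. We always assume the ***Brandão–Plenio axioms***:

1. each $\mathcal F_n$ is closed and convex;
2. $\mathcal F_1$ contains a full-rank state $\tau$;
3. partial traces of free states are free;
4. tensor products of free states are free;
5. permuting the copies preserves $\mathcal F_n$.

With $D(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma)$, the ***regularised relative entropy of resource*** is
$$G(\rho):=D^\infty(\rho\|\mathcal F)=\lim_{n\to\infty}\frac1nD(\rho^{\otimes n}\|\mathcal F_n)=\inf_n\frac1nD(\rho^{\otimes n}\|\mathcal F_n),$$
where $D(\cdot\|\mathcal F_n)$ is the minimum over $\mathcal F_n$.

The theory enters our bounds through one number. We fix $L\ge\ln2$ such that $G(\xi)\le L$ for every one-copy state $\xi$. The choice $L=\max\{\ln2,-\ln\lambda_{\min}(\tau)\}$ is always allowed. For entanglement on $\mathbb C^r\otimes\mathbb C^r$, where the free states are the separable ones, we take $L=\ln r$.

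### B. Quantum resource testing

The optimal type II error and the ***sample complexity*** are
$$\beta_\varepsilon(\rho^{\otimes n}\|\mathcal F_n)=\min_{\substack{0\le T\le\mathbb 1\\ \operatorname{Tr}\rho^{\otimes n}T\ge1-\varepsilon}}\ \max_{\sigma\in\mathcal F_n}\operatorname{Tr}\sigma T,\qquad N_{\varepsilon,\delta}(\rho\|\mathcal F)=\min\{n:\beta_\varepsilon(\rho^{\otimes n}\|\mathcal F_n)\le\delta\}.$$
Throughout, $R=G(\rho)>0$, and we abbreviate
$$a=\ln\frac1\varepsilon,\qquad b=\ln\frac1\delta,\qquad m=\min\{a,b\},\qquad\ell=\ln\Big(1+\frac1R\Big),$$
$$\mathcal N:=\frac{b+La+\ell m}{R}.\tag{2}$$

### C. Connection with resource manipulation

Non-entangling operations can convert $\rho^{\otimes n}$ into $k$ ebits with infidelity at most $\varepsilon$ exactly when $\beta_\varepsilon(\rho^{\otimes n}\|\mathrm{SEP})\le2^{-k}$ [10]. Our results on entanglement testing therefore also count the copies needed for this kind of distillation, with $b=k\ln2$.

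## III. Results

**Theorem 1 (Universal upper bound).** *In every theory obeying the Brandão–Plenio axioms, for every state with $R>0$ and all $\varepsilon,\delta\in(0,1/2]$,*
$$N_{\varepsilon,\delta}(\rho\|\mathcal F)\le1200\,\mathcal N.$$

The dimension and the free state $\tau$ affect this bound only through $L$. No better function of $(L,R,\varepsilon,\delta)$ is possible in the following range, apart from the constant.

**Theorem 2 (Matching lower bound).** *Let $r\ge2$, $L=\ln r$, $0<R\le L/2$ and $\varepsilon,\delta\in(0,1/16]$. There is a state $\rho$ on $\mathbb C^r\otimes\mathbb C^r$ with $D^\infty(\rho\|\mathrm{SEP})=R$ and*
$$N_{\varepsilon,\delta}(\rho\|\mathrm{SEP})\ge\mathcal N/120.$$

The three terms have distinct origins. The first is the Stein term. The second arises when all the entanglement sits in a rare event, of probability about $R/L$. The third arises for $\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle$, which has $R\approx p\ln(1/p)$ but resembles a product state until about $1/p$ copies are available.

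For $\delta\le\varepsilon\le 1/16$, it follows that the scaling $\ln(1/\delta)/R$ holds in the worst case exactly when $\ln(1/\delta)\gtrsim(L+\ell)\ln(1/\varepsilon)$. At fixed $\varepsilon$, a polynomially small $\delta$ in $R/r$ is thus both necessary and sufficient.

The numerical constants above are not optimised, but we can identify the leading constant of each term.

**Theorem 3 (Leading constants).** *Consider a sequence of parameters $(r,R,\varepsilon,\delta)$, with $L=\ln r$, along which $\varepsilon,\delta,R/L\to0$. Suppose that one of $b$, $La$, $\ell m$ dominates, meaning that the other two are $o(1)$ times it. If it is $La$, suppose also that $r\to\infty$. Then the largest sample complexity is $(1+o(1))\,\mathcal N$. This holds both over states on $\mathbb C^r\otimes\mathbb C^r$ with $D^\infty(\rho\|\mathrm{SEP})=R$, and over all Brandão–Plenio theories and states with these values of $L$ and $R$.*

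The third term has no classical counterpart, and it is not peculiar to entanglement.

**Theorem 4 (The third term is quantum).**

*(i) If $\rho^{\otimes n}$ commutes with all states in $\mathcal F_n$ for every $n$, then for all $\varepsilon,\delta\in(0,1)$,*
$$N_{\varepsilon,\delta}(\rho\|\mathcal F)\le1+\frac1R\Big(\sqrt{b+2a}+\sqrt{(L+2)a}\Big)^2.$$

*(ii) Let the free states be the mixtures of qubit stabiliser states, and let $\varepsilon,\delta\le1/16$. As $p\to0$, the state $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$ has $R\sim p\ln(1/p)$ and*
$$N_{\varepsilon,\delta}\ge(1-o(1))\,(m-\ln4)\,\frac{\ln(1/R)}R.$$

We turn to question (c).

**Theorem 5 (Single-copy measurements).**

*(i) For every Brandão–Plenio theory and every state with $R>0$, there is an orthonormal basis of $\mathcal H$ with the following property. For all $\varepsilon,\delta\in(0,1)$, measuring each copy in this basis and processing the outcomes classically achieves errors $\varepsilon,\delta$ whenever*
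$$n\ge\frac{32}{R}\Big(L+\ln\big(1+\tfrac{16}R\big)\Big)(a+b).$$

*(ii) For every $0<R\le\ln2$ there is a two-qubit pure state with $D^\infty(\rho\|\mathrm{SEP})=R$ for which every protocol that measures one copy at a time, even adaptively, needs $n\ge\ell b/(16R)$ copies to achieve errors $\varepsilon,\delta\le1/16$.*

For two qubits and $\delta\le\varepsilon\le1/16$, the two parts agree up to a universal constant. In this setting, collective measurements improve the worst case by only a constant factor when $\delta=\varepsilon$, and by a factor of order $\ell$ when $\delta\to0$.

## IV. Discussion

Each of our lower bounds uses a single i.i.d. free alternative. Hence correlations among free states, although they make $R$ hard to compute, do not change the order of the worst-case sample complexity at given $R$ and $L$.

The main work is the upper bound that shows these examples to be extremal. The term $R^{-2}$ in (1) comes from an additive correction that does not shrink with $R$. We use the one-shot theorem of [1] only with polynomially small errors on very large blocks, where that correction is negligible. A conditioning argument then reduces the failure of an $n$-copy test to a statement about one-copy states. Two continuity inequalities for $\sqrt G$ finish the proof.

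Several ingredients adapt earlier ideas. Conditioning on successive measurement outcomes comes from adversarial hypothesis testing [11]. Parentin and Ganardi [12] combine conditioning with a bound on one-copy marginals to prove a strong converse for the entanglement cost. They also study the broadcast regularisation of relative entropies, so we claim no novelty for the marginal bound in Lemma S5. Lemma S3 is a Bures-distance variant of the Alicki–Fannes–Winter method [13]. Lemma S4 is modelled on classical transport inequalities [14], and uses Stahl's theorem [15] to handle non-commutativity.

Our characterisation is a worst-case one, and individual states can be easier to test. We do not determine the leading constant when two terms of (2) are comparable. For a fixed state and $n\to\infty$, the square-root correction of [1] remains smaller than the correction implied by our Theorem S1.

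---

# Supplementary Information

## S.I. The setup

### A. Notation

The fidelity is $F(\xi,\xi')=\|\sqrt\xi\sqrt{\xi'}\|_1$, and the Bures distance is defined by $d_B^2=2(1-F)$. We write $h_2$ for the binary entropy and $S$ for the von Neumann entropy.

We extend $G$ and $S$ to positive semidefinite operators by homogeneity, so that $G(t\xi)=tG(\xi)$ and $S(t\xi)=tS(\xi)$ for states $\xi$ and $t\ge0$. The Holevo quantity
$$\chi(A,B):=S(A+B)-S(A)-S(B)$$
does not increase under partial traces. If $\operatorname{Tr}A=1$ and $\operatorname{Tr}B=q$, then
$$\chi(A,B)\le g(q):=(1+q)\ln(1+q)-q\ln q.\tag{S1}$$

The ***twirl*** of a state is its average over all permutations of the copies. It preserves operator inequalities and free states, and it does not decrease fidelities.

Suppose a test distinguishes $\omega$ from $\sigma$ with errors at most $\varepsilon$ and $\delta$. Data processing then gives
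$$D(\omega\|\sigma)\ge(1-\varepsilon)b-\ln2,\qquad D(\sigma\|\omega)\ge(1-\delta)a-\ln2,\qquad F(\omega,\sigma)\le\sqrt\varepsilon+\sqrt\delta.\tag{S2}$$
By the minimax theorem, $\beta_\varepsilon(\rho^{\otimes n}\|\mathcal F_n)=\max_{\sigma\in\mathcal F_n}\beta_\varepsilon(\rho^{\otimes n}\|\sigma)$.

### B. Results quoted from the literature

**(F1)** [1, Theorem 1]. For each Brandão–Plenio theory there are constants $n_0,A_0,B_0,\varepsilon_0>0$ such that, for all $n\ge n_0$, all $2^{-n/240}\le\varepsilon\le\varepsilon_0$ and all states $\xi$,
$$-\ln\beta_\varepsilon(\xi^{\otimes n}\|\mathcal F_n)\ge nG(\xi)-A_0n\sqrt\varepsilon-B_0\sqrt{n\ln(1/\varepsilon)}.$$

**(F2)** [16, Theorem 12]. If $\beta_\varepsilon(\omega\|\sigma)>\delta$, there is a normalised state $\tilde\omega\le\sigma/\delta$ with $F(\tilde\omega,\omega)^2\ge\varepsilon$. This is the inequality $D_{\max}^{\sqrt{1-\varepsilon}}\le D_{\mathrm H}^\varepsilon$, with smoothing in purified distance.

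**(F3)** [15]. For Hermitian matrices $H$ and $W$ there is a positive measure $\nu$ on $[\lambda_{\min}(W),\lambda_{\max}(W)]$ such that $\operatorname{Tr}e^{H-\gamma W}=\int e^{-\gamma x}\,d\nu(x)$ for all $\gamma\ge0$.

**(F4)** [17]. $F(\xi,\xi')=\inf_{Z>0}\frac12\big(\operatorname{Tr}\xi Z+\operatorname{Tr}\xi'Z^{-1}\big)$.

**(F5)** [2, 18]. A permutation-invariant state on $\mathcal H^{\otimes M}$ has a purification $\Psi\in\mathrm{Sym}^M(\mathcal H\otimes\mathcal H')$, where $\mathcal H'\simeq\mathcal H$. The dimension $d_M$ of this space is at most $(M+1)^{d^2-1}$. With $dz$ the uniform probability measure on unit vectors of $\mathcal H\otimes\mathcal H'$, the measure $d\mu(z)=d_M|\langle z^{\otimes M}|\Psi\rangle|^2dz$ is a probability measure, and
$$\int|z\rangle\langle z|\,d\mu(z)=\frac{M\Psi_1+\mathbb 1}{M+d^2},$$
where $\Psi_1$ is the one-copy marginal of $\Psi$.

## S.II. Main results: technical statements and proofs

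We begin with an explicit one-shot bound. It follows from the reduction in Lemma S7 and the continuity inequalities in Lemmas S3 and S4, all proved in Section S.III. We then construct the hard states and treat the remaining theorems.

### A. Upper bound

**Theorem S1 (One-shot bound).** *Let $\varepsilon,\delta,\kappa\in(0,1)$, and set*
$$\Lambda=L+\ln\Big(1+\frac1{\kappa^2R}\Big),\qquad L'=(\sqrt L+4)^2.$$
*If $\beta_\varepsilon(\rho^{\otimes n}\|\mathcal F_n)>\delta$, then*
$$(1-\kappa)^2nR\le\min\left\{\Big((a+b)^{1/3}+(\Lambda a)^{1/3}\Big)^3,\ \Big(\big(L'(a+b)\big)^{1/3}+(\Lambda b)^{1/3}\Big)^3\right\}.\tag{S3}$$

*Proof.* Choose $\sigma\in\mathcal F_n$ with $\beta_\varepsilon(\rho^{\otimes n}\|\sigma)>\delta$. For $x\in(0,1)$, put $y=(a+b)/((1-x)n)$.

For the first bound, (F2) gives a state $\omega\le e^b\sigma$ with $F(\omega,\rho^{\otimes n})^2\ge e^{-a}$. Lemma S7, with $\omega'=\rho^{\otimes n}$, yields a state $\xi$ with $G(\xi)\le y$ and $d_B(\rho,\xi)^2\le a/(xn)$. Lemma S3, with $t=\kappa^2R$, then gives
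$$(1-\kappa)\sqrt{nR}\le\sqrt{\frac{a+b}{1-x}}+\sqrt{\frac{\Lambda a}x}.\tag{S4}$$

For the second bound, we exchange the hypotheses. Replacing each test by its complement shows that $\beta_\delta(\sigma\|\rho^{\otimes n})>\varepsilon$. So (F2) gives a state $\omega'\le e^a\rho^{\otimes n}$ with $F(\omega',\sigma)^2\ge e^{-b}$. Lemma S7, with $\omega=\sigma$, yields states $\xi,\xi'$ with
$$G(\xi)\le y,\qquad D(\xi'\|\rho)\le y,\qquad d_B(\xi,\xi')^2\le\frac b{xn}.$$
Lemmas S4 and S3 give, respectively,
$$\sqrt R\le\sqrt{G(\xi')}+(\sqrt L+2\sqrt2)\sqrt y,\qquad\sqrt{G(\xi')}\le\sqrt y+\kappa\sqrt R+\sqrt{\frac{\Lambda b}{xn}}.$$
Since $1+2\sqrt2<4$, these combine into
$$(1-\kappa)\sqrt{nR}\le\sqrt{\frac{L'(a+b)}{1-x}}+\sqrt{\frac{\Lambda b}x}.\tag{S5}$$

For $U,V>0$, the minimum over $x$ of $\sqrt{U/(1-x)}+\sqrt{V/x}$ is $(U^{1/3}+V^{1/3})^{3/2}$. Applying this to (S4) and (S5) proves (S3). ∎

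*Proof of Theorem 1.* Take $\kappa=1/2$ and use $(U^{1/3}+V^{1/3})^3\le4(U+V)$. Since $L\ge\ln2$, we have $\Lambda\le3L+\ell$ and $L'\le34L$.

If $a\le b$, the first bound in (S3) gives
$$N_{\varepsilon,\delta}\le1+16\,(2b+3La+\ell a)/R.$$
If $b<a$, the second gives
$$N_{\varepsilon,\delta}\le1+16\,(71La+\ell b)/R.$$
Finally, $\mathcal N\ge La/R\ge\ln2$, so the additive constant is at most $2\mathcal N$. ∎

### B. Lower bounds

All the entangled states below have the form $\rho=\sum_{ij}\rho_{ij}|ii\rangle\langle jj|$. The diagonal part $\bar\rho$ of such a state is separable, and
$$D^\infty(\rho\|\mathrm{SEP})=D(\rho\|\bar\rho)=S(\bar\rho)-S(\rho).\tag{S6}$$
Here $\bar\rho^{\otimes n}$ provides the upper bound. The lower bound follows by applying $D(\omega_{AB}\|\mathrm{SEP})\ge S(\omega_A)-S(\omega_{AB})$ [19] to $\rho^{\otimes n}$.

*Proof of Theorem 2.* We give one state for each term of (2). Note that $a,b\ge4\ln2$.

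*First term.* Take any state of the above form with value $R$. Testing against $\bar\rho^{\otimes n}$ and using (S2) gives
$$N_{\varepsilon,\delta}\ge\frac{(1-\varepsilon)b-\ln2}R\ge\frac b{2R}.\tag{S7}$$

*Second term, $r\ge3$.* Let $\Phi$ be the maximally entangled state on the span of $|11\rangle,\dots,|r-1,r-1\rangle$. Put
$$\rho=(1-p)|00\rangle\langle00|+p\,\Phi,\qquad p=\frac R{\ln(r-1)}\le\frac45.$$
By (S6), this state has value $R$. Moreover, $\rho^{\otimes n}\ge(1-p)^n|00\rangle\langle00|^{\otimes n}$, so every admissible test has $\varepsilon\ge(1-p)^n(1-\delta)$. Therefore
$$N_{\varepsilon,\delta}\ge\frac{a+\ln(1-\delta)}{-\ln(1-p)}\ge\frac a{10p}\ge\frac{La}{20R}.\tag{S8}$$

*Second term, $r=2$.* Take $\rho_{00}=\rho_{11}=1/2$ and $\rho_{01}=\rho_{10}=y/2$, where $\ln2-h_2((1+y)/2)=R$. Pinsker's inequality gives $y^2\le2R\le\ln2$. Hence
$$D(\bar\rho\|\rho)=-\tfrac12\ln(1-y^2)\le\frac{y^2}{2(1-y^2)}\le4R.$$
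The second inequality in (S2) now gives $N_{\varepsilon,\delta}\ge a/(8R)\ge La/(8R)$.

*Third term.* If $R>\ln2$, then $\ell m\le2La$, and the preceding example gives $N_{\varepsilon,\delta}\ge\ell m/(40R)$. Otherwise choose $p\le1/2$ with $h_2(p)=R$, and let
$$|\psi_p\rangle=\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle.$$
Since $R\ge p$ and $R\ge p\ln(1/p)$, we have
$$p\ell\le p\ln(1+1/p)\le2p\ln(1/p)\le2R.\tag{S9}$$
The fidelity of $\psi_p^{\otimes n}$ with $|00\rangle^{\otimes n}$ is $(1-p)^{n/2}$. By (S2), it must be at most $2e^{-m/2}$. Thus
$$N_{\varepsilon,\delta}\ge\frac{m-\ln4}{-\ln(1-p)}\ge\frac m{4p}\ge\frac{\ell m}{8R}.\tag{S10}$$

The largest of the three terms is at least $\mathcal N/3$, and its state proves the theorem. ∎

### C. Leading constants

*Proof of Theorem 3.* The lower bounds are the first inequalities in (S7), (S8) and (S10). In (S8), $p\to0$ and $\ln(r-1)\sim L$. If $\ell m$ dominates, then $\ell\to\infty$, so that $p\to0$ and $1/p\sim\ell/R$ in (S10).

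For the upper bound, fix $\kappa$ and note that $\Lambda\le L+\ell+2\ln(1/\kappa)$. By passing to subsequences, we may assume that $b/a$ converges in $[0,\infty]$, and that either $a\le b$ throughout or $b<a$ throughout.

- If $b$ dominates, then $a=o(b)$ and $\Lambda a=o(b)$. We use the first bound in (S3).
- If $La$ dominates and $b/a\to0$, then $L'(a+b)\sim La$ and $\Lambda b=o(La)$. We use the second bound.
- If $La$ dominates and $b/a$ has a nonzero limit, then $\ell=o(L)$. Hence $\Lambda a\sim La$ and $a+b=o(La)$. We use the first bound.
- If $\ell m$ dominates, then $\Lambda\sim\ell$. If $a\le b$, we use the first bound, in which $a+b=o(\ell m)$. If $b<a$, we use the second, in which $L'(a+b)=O(La)=o(\ell m)$.

In every case, the right-hand side of (S3) is at most $1+o(1)$ times the dominant term. Since $\mathcal N\ge a\to\infty$, rounding is negligible. Letting $\kappa\to0$ completes the proof. ∎

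### D. Commuting hypotheses and magic

*Proof of Theorem 4.* (i) Suppose that $\beta_\varepsilon(\rho^{\otimes n}\|\sigma)>\delta$ for some $\sigma\in\mathcal F_n$. In a common eigenbasis, let $Y$ be the entrywise minimum of $\rho^{\otimes n}/\varepsilon$ and $\sigma/\delta$.

The projector $T=\{\rho^{\otimes n}/\varepsilon\ge\sigma/\delta\}$ satisfies
$$\frac{\operatorname{Tr}\rho^{\otimes n}(\mathbb 1-T)}\varepsilon+\frac{\operatorname{Tr}\sigma T}\delta=\operatorname{Tr}Y.$$
It is not an admissible test, so $\operatorname{Tr}Y>1$. The state $Y/\operatorname{Tr}Y$ is therefore dominated by both $e^a\rho^{\otimes n}$ and $e^b\sigma$.

By Lemma S5, the one-copy marginal $\xi$ of its twirl obeys $nG(\xi)\le b$ and $nD(\xi\|\rho)\le a$. Lemma S4 gives $\sqrt{nR}\le\sqrt{b+2a}+\sqrt{(L+2)a}$, as required.

(ii) Dephasing shows that $R\le h_2(p)$. For a lower bound, recall that the amplitudes of a pure stabiliser state $|s\rangle$ have modulus $2^{-k/2}$ on a $k$-dimensional affine subspace of $\{0,1\}^n$, and vanish elsewhere [20].

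That subspace projects injectively onto some set of $k$ coordinates. With $y=\sqrt2-1$, the number of its strings of weight $w$ is thus at most
$$\sum_{i\le w}\binom ki\le y^{-w}(1+y)^k=(1+\sqrt2)^w\,2^{k/2}.$$
The Dicke state $|w\rangle$ of weight $w$ consequently satisfies
$$|\langle w|s\rangle|^2\le(1+\sqrt2)^{2w}\Big/\binom nw.$$

Consider the projector onto the Dicke states with $|w-pn|\le n^{2/3}$. Its type I error vanishes, and its type II exponent is at least $h_2(p)-2p\ln(1+\sqrt2)$. By (S2), $R\ge h_2(p)-2p$, and hence $R\sim p\ln(1/p)$. The first inequality in (S10) applies again, now with the free state $|0\rangle^{\otimes n}$. ∎

### E. Single-copy measurements

*Proof of Theorem 5.* (i) Put $\Lambda=L+\ln(1+16/R)$, which is at least $1$ because $R\le L$. Let
$$\mathcal C=\{\xi:G(\xi)\le R/16\},\qquad\mathcal C'=\{\rho\}.$$
Lemma S3, with $t=R/16$, shows that $d_B(\rho,\xi)^2>R/(4\Lambda)$ on $\mathcal C$. Lemma S6 therefore applies with $f=e^{-R/(8\Lambda)}$, and provides a basis.

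Let $\sigma\in\mathcal F_n$. Let $P$ and $Q$ be the outcome distributions of $\rho^{\otimes n}$ and $\sigma$ in this basis, and put $w=\sum\sqrt{PQ}$.

We apply Lemma S6 to the twirl of $\sigma^{\otimes j}$ and to $\rho^{\otimes nj}$, with $k=\lceil nj/2\rceil$ and $v=njR/32$. At least $nj/2$ copies remain after conditioning, so Lemma S5 places the conditional marginals of the twirl in $\mathcal C$. Classical fidelity is multiplicative and does not decrease under twirling or discarding. Hence
$$w^j\le e^{-njR/(16\Lambda)}+k^{d+1}e^{-njR/64}.$$
Letting $j\to\infty$ gives $w\le e^{-nR/(64\Lambda)}$, which is at most $\sqrt{\varepsilon\delta}$ for the stated $n$.

For randomised classical tests $T$, the minimax theorem now gives
$$\min_T\max_Q\left[\frac{P(1-T)}\varepsilon+\frac{Q(T)}\delta\right]=\max_Q\sum\min\Big\{\frac P\varepsilon,\frac Q\delta\Big\}\le\max_Q\frac w{\sqrt{\varepsilon\delta}}\le1.$$

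(ii) Take $\psi_p$ as above, and test it against its diagonal part. Consider a measurement with rank-one elements $|v\rangle\langle v|$, and write $v_0=\langle00|v\rangle$ and $v_1=\langle11|v\rangle$. The two outcome probabilities satisfy
$$|P(v)-Q(v)|\le2\sqrt{p(1-p)}\,|v_0v_1|,\qquad Q(v)\ge(1-p)|v_0|^2.$$
Hence
$$D(P\|Q)\le\sum_v\frac{(P(v)-Q(v))^2}{Q(v)}\le4p\sum_v|v_1|^2=4p.$$
By refinement, this holds for every measurement. The chain rule bounds the relative entropy of any adaptive transcript by $4pn$. Now (S2) and (S9) give $n\ge b/(8p)\ge\ell b/(16R)$. ∎

## S.III. Technical lemmas

Part (i) of the first lemma is the known convexity of regularised measures [21]. Part (ii) is related to the non-lockability of the relative entropy of entanglement [22].

**Lemma S2 (Mixing).** *For all $A,B\ge0$:*

*(i) $G(A+B)\le G(A)+G(B)$;*

*(ii) $G(A)\le G(A+B)+\chi(A,B)$.*

*In particular, $G$ is convex and continuous on states.*

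*Proof.* By homogeneity, assume that $A=p\xi_0$ and $B=(1-p)\xi_1$ for states $\xi_0,\xi_1$, and put $\xi=A+B$. Let $J\subseteq\{1,\dots,n\}$ contain each index independently with probability $p$. Then $\xi^{\otimes n}=\mathbb E\,\omega_J$, where $\omega_J=\xi_0^{\otimes J}\otimes\xi_1^{\otimes J^c}$.

Convexity of $D(\cdot\|\mathcal F_n)$ and Axioms 4 and 5 give
$$D(\xi^{\otimes n}\|\mathcal F_n)\le\mathbb E\Big[D(\xi_0^{\otimes|J|}\|\mathcal F_{|J|})+D(\xi_1^{\otimes(n-|J|)}\|\mathcal F_{n-|J|})\Big].$$
Dividing by $n$ and letting $n\to\infty$ proves (i).

For $\sigma\in\mathcal F_n$, discarding the copies outside $J$ gives $D(\omega_J\|\sigma)\ge|J|\,G(\xi_0)$. Therefore
$$nG(A)\le\mathbb E\,D(\omega_J\|\sigma)=D(\xi^{\otimes n}\|\sigma)+n\chi(A,B).$$
Minimising over $\sigma$ and regularising proves (ii).

Finally, let $\xi,\xi'$ be states at trace distance $q$. Then $\xi+\Delta=\xi'+\Delta'$ for positive operators $\Delta,\Delta'$ of trace $q$. Parts (i) and (ii), with (S1), give $G(\xi)\le G(\xi')+qL+g(q)$, which implies continuity. ∎

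The next lemma is the source of the third term in (2).

**Lemma S3 (Continuity in Bures distance).** *For all states $\xi,\xi'$ and all $t>0$,*
$$\sqrt{G(\xi)}\le\sqrt{G(\xi')+t}+d_B(\xi,\xi')\sqrt{L+\ln(1+1/t)}.$$

*Proof.* By Uhlmann's theorem, there are purifications $\theta,\theta'$ of $\xi,\xi'$ whose difference $e=\theta'-\theta$ has norm $d_B(\xi,\xi')$. Fix $\eta\in(0,1)$, and put
$$\phi=\theta+\frac e{1-\eta},\qquad q=\frac\eta{1-\eta}\|e\|^2.$$
Expanding both sides verifies that
$$\eta|\theta\rangle\langle\theta|+(1-\eta)|\phi\rangle\langle\phi|=|\theta'\rangle\langle\theta'|+\frac\eta{1-\eta}|e\rangle\langle e|.\tag{S11}$$

Let $A=\eta\xi$ and $B$ be the marginals on $\mathcal H$ of the two terms on the left. The right-hand side and Lemma S2(i) give $G(A+B)\le G(\xi')+qL$.

For two rank-one operators, $\chi$ is the entropy of their sum. The two sides of (S11) therefore have the same Holevo quantity. By (S1) and monotonicity under partial traces, $\chi(A,B)\le g(q)$.

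The function $g$ is concave, and its tangent at $t$ gives
$$g(q)\le q\ln(1+1/t)+\ln(1+t)\le q\ln(1+1/t)+t.$$
Lemma S2(ii) now yields
$$G(\xi)\le\frac{G(\xi')+t}\eta+\frac{\big(L+\ln(1+1/t)\big)\|e\|^2}{1-\eta}.$$
To conclude, use $\inf_\eta\big(U/\eta+V/(1-\eta)\big)=(\sqrt U+\sqrt V)^2$. ∎

When the Bures distance is replaced by a relative entropy, the logarithm disappears. This is why the factor $\ell$ in (2) multiplies only the smaller of $a$ and $b$.

**Lemma S4 (Continuity in relative entropy).** *For all states $\rho,\xi$ with $y=D(\xi\|\rho)<\infty$,*
$$\sqrt{G(\rho)}\le\sqrt{G(\xi)+2y}+\sqrt{(L+2)y}.$$

*Proof.* We may assume that $\rho$ has full rank. Indeed, mixing both states with the same small weight of $\tau$ does not increase $y$, and $G$ is continuous.

By Lemma S2(i), $G$ is convex and homogeneous on the positive cone. At the interior point $\rho$ it has a supporting functional: a Hermitian $W$ with
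$$\operatorname{Tr}\zeta W\le G(\zeta)\quad\text{for all }\zeta\ge0,\qquad\operatorname{Tr}\rho W=G(\rho).$$
In particular, $W\le L\mathbb 1$.

For a state $\zeta$ and small $t>0$, apply Lemma S2(ii) to $A=\rho-t\zeta$ and $B=t\zeta$. This gives
$$G(\rho)-t\operatorname{Tr}\zeta W\le G(A)\le G(\rho)+tD(\zeta\|\rho)+(1-t)\,D\Big(\frac{\rho-t\zeta}{1-t}\Big\|\rho\Big).$$
The last term is $O(t^2)$, so $-\operatorname{Tr}\zeta W\le D(\zeta\|\rho)$ for every state $\zeta$.

Define $Z(\gamma)=\operatorname{Tr}e^{\ln\rho-\gamma W}$. The Gibbs variational principle states that
$$-\ln Z(\gamma)=\min_\zeta\big[\gamma\operatorname{Tr}\zeta W+D(\zeta\|\rho)\big],\tag{S12}$$
so $Z(1)\le1$.

By (F3) and $Z(0)=1$, there is a bounded random variable $X\le L$ with $Z(\gamma)=\mathbb Ee^{-\gamma X}$. Differentiating at zero gives $\mathbb EX=G(\rho)$. With $\varphi(x)=e^{-x}-1+x$, it follows that $\mathbb E\varphi(X)\le G(\rho)$.

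We claim that, for $0<\gamma<1/2$ and $x\le L$,
$$\varphi(\gamma x)\le\gamma^2\,\frac{L+2}{1+\gamma L}\,\varphi(x).\tag{S13}$$
For $x\le0$, the power series gives $\varphi(\gamma x)\le\gamma^2\varphi(x)$, which suffices. For $x\ge0$, we use
$$\frac{x^2}{x+2}\le\varphi(x)\le\frac{x^2}{x+1}.$$
The upper bound is equivalent to $(1+x)e^{-x}\le1$, and the lower bound follows by integrating that inequality. Since $(x+2)/(1+\gamma x)$ is increasing, (S13) follows.

Combining (S12) and (S13), we obtain
$$\gamma G(\xi)+y\ge1-Z(\gamma)=\gamma G(\rho)-\mathbb E\varphi(\gamma X)\ge\gamma\eta\,G(\rho),\qquad\eta:=\frac{1-2\gamma}{1+\gamma L}.$$
As $\gamma$ ranges over $(0,1/2)$, the number $\eta$ ranges over $(0,1)$, and $1/\gamma=2+\eta(L+2)/(1-\eta)$. Therefore
$$G(\rho)\le\frac{G(\xi)+2y}\eta+\frac{(L+2)y}{1-\eta}.$$
Optimising over $\eta$ completes the proof. ∎

The next lemma is the only place where we use the one-shot theorem of [1]. Its uniformity over states is what we need.

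**Lemma S5 (One-copy marginals).** *Let $\omega$ be a permutation-invariant state on $n$ copies, with one-copy marginal $\omega_1$.*

*(i) If $\omega\le e^u\sigma$ for some $\sigma\in\mathcal F_n$, then $nG(\omega_1)\le u$.*

*(ii) If $\omega\le e^u\rho^{\otimes n}$, then $nD(\omega_1\|\rho)\le u$.*

*Proof.* Part (ii) follows from $nD(\omega_1\|\rho)\le D(\omega\|\rho^{\otimes n})\le u$.

For (i), let $\Omega$ be the twirl of $\omega^{\otimes j}$, a state on $M=nj$ copies. It has marginal $\omega_1$ and is dominated by $e^{ju}$ times a free state. Take $\Psi$ and $\mu$ for $\Omega$ as in (F5). Put $\xi_z=\operatorname{Tr}_{\mathcal H'}|z\rangle\langle z|$ and $\varepsilon_M=\frac14(M+1)^{-d^2}$.

Outside a set of $\mu$-measure at most $1/(M+1)$, we have $|\langle z^{\otimes M}|\Psi\rangle|^2\ge4\varepsilon_M$. For such $z$, it follows that $F(\xi_z^{\otimes M},\Omega)\ge2\sqrt{\varepsilon_M}$.

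By (F1), there is a test $T$ for $\xi_z^{\otimes M}$ with type I error at most $\varepsilon_M$ and type II error at most $e^{-MG(\xi_z)+o(M)}$. The term $o(M)$ does not depend on $z$. The fidelity bound in (S2) forces $\operatorname{Tr}\Omega T\ge\varepsilon_M$. Hence
$$\varepsilon_M\le e^{ju-MG(\xi_z)+o(M)},\qquad\text{that is,}\qquad G(\xi_z)\le\frac un+o(1).$$

On the exceptional set we use $G\le L$. Convexity then gives $G\big(\int\xi_z\,d\mu\big)\le u/n+o(1)$. By (F5), $\int\xi_z\,d\mu\to\omega_1$ as $j\to\infty$, and continuity of $G$ concludes the proof. ∎

Let $\omega$ be a permutation-invariant state on $M$ copies, and let $1\le k\le M$. Measure the first $i$ copies, where $0\le i<k$, and condition on an event of probability at least $e^{-v}$. The resulting state of the other $M-i$ copies is permutation invariant, and it is dominated by $e^v\operatorname{Tr}_{1\dots i}\omega$. We call its one-copy marginal a ***$(k,v)$-conditional marginal*** of $\omega$.

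**Lemma S6 (A fixed product measurement).** *Let $\mathcal C,\mathcal C'$ be nonempty compact convex sets of states on $\mathcal H$, and suppose that $\max_{\mathcal C\times\mathcal C'}F<f<1$. There is an orthonormal basis of $\mathcal H$, depending only on $\mathcal C$, $\mathcal C'$ and $f$, with the following property.*

*Let $\omega,\omega'$ be permutation-invariant states whose $(k,v)$-conditional marginals lie in $\mathcal C$ and $\mathcal C'$, respectively. Then the distributions $P,P'$ obtained by measuring their first $k$ copies in this basis satisfy*
$$\sum\sqrt{PP'}\le f^k+k^{d+1}e^{-v/2}.$$

*Proof.* The expression in (F4) is affine in $(\xi,\xi')$ and convex in $Z$. By Sion's minimax theorem, a single $Z>0$ satisfies
$$\tfrac12\big(\operatorname{Tr}\xi Z+\operatorname{Tr}\xi'Z^{-1}\big)\le f\qquad\text{on }\mathcal C\times\mathcal C'.$$
We measure in an eigenbasis of $Z$. By the arithmetic–geometric mean inequality, every pair in $\mathcal C\times\mathcal C'$ then has classical fidelity at most $f$.

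Let $w_i=\sum_y\sqrt{P(y)P'(y)}$, where the sum is over outcome strings $y$ of length $i$. Write $[y]$ for the set of all rearrangements of $y$. By permutation invariance, $P$ and $P'$ are constant on $[y]$. For the same reason, conditioning on $y$ leaves the unmeasured copies in the same state as conditioning on $[y]$.

Call $y$ *rare* if $P([y])<e^{-v}$ or $P'([y])<e^{-v}$. For $i<k$ there are at most $k^d$ classes $[y]$, so the rare strings contribute at most $k^de^{-v/2}$ to $w_i$. Measuring one more copy cannot increase their contribution.

If $y$ is not rare, the two conditional states of the next copy lie in $\mathcal C$ and $\mathcal C'$. Measuring that copy multiplies the contribution of $y$ by at most $f$. Therefore
$$w_{i+1}\le fw_i+k^de^{-v/2}.$$
Iterating from $w_0=1$ proves the claim. ∎

Passing to tensor powers removes the polynomial factor, and with it all dependence on the dimension.

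**Lemma S7 (Reduction to one copy).** *Let $\omega,\omega'$ be states on $n$ copies, and let $\sigma\in\mathcal F_n$. Suppose that*
$$\omega\le e^u\sigma,\qquad\omega'\le e^{u'}\rho^{\otimes n},\qquad F(\omega,\omega')^2\ge e^{-s}.$$
*For every $x\in(0,1)$ there are one-copy states $\xi,\xi'$ with*
$$G(\xi)\le\frac{u+s}{(1-x)n},\qquad D(\xi'\|\rho)\le\frac{u'+s}{(1-x)n},\qquad d_B(\xi,\xi')^2\le\frac s{xn}.$$
*If $\omega'=\rho^{\otimes n}$, one can take $\xi'=\rho$.*

*Proof.* Fix $s'>s$, and define the nonempty compact convex sets
$$\mathcal C=\Big\{\xi:G(\xi)\le\frac{u+s'}{(1-x)n}\Big\},\qquad\mathcal C'=\Big\{\xi':D(\xi'\|\rho)\le\frac{u'+s'}{(1-x)n}\Big\}.$$
If $\omega'=\rho^{\otimes n}$, take $\mathcal C'=\{\rho\}$ instead.

Let $\Omega$ and $\Omega'$ be the twirls of $\omega^{\otimes j}$ and $\omega'^{\otimes j}$. Then $F(\Omega,\Omega')\ge e^{-js/2}$. Put $k=\lceil xnj\rceil$ and $v=js'$.

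After conditioning on fewer than $k$ copies, at least $(1-x)nj$ copies remain. The conditional state obtained from $\Omega$ is dominated by $e^{j(u+s')}$ times a free state. The one obtained from $\Omega'$ is dominated by $e^{j(u'+s')}$ times a tensor power of $\rho$. By Lemma S5, the $(k,v)$-conditional marginals lie in $\mathcal C$ and $\mathcal C'$. In the special case $\omega'=\rho^{\otimes n}$, those of $\Omega'$ all equal $\rho$.

Let $f_0=\max_{\mathcal C\times\mathcal C'}F$. If $f_0<f<1$, then Lemma S6 and data processing give
$$e^{-js/2}\le f^{xnj}+k^{d+1}e^{-js'/2}\qquad\text{for all }j.$$
Since $s'>s$, letting $j\to\infty$ shows that $f^{xn}\ge e^{-s/2}$. Hence $f_0\ge e^{-s/(2xn)}$, which also holds trivially if $f_0=1$.

A maximising pair therefore has $d_B^2=2(1-f_0)\le s/(xn)$. Finally, let $s'\to s$ and take a convergent subsequence of these pairs. The limit has the required properties, because $G$ and $d_B$ are continuous and $D(\cdot\|\rho)$ is lower semicontinuous. ∎
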